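# Nonlinear Spectroscopy at the Generalized Heisenberg Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit sensor coupled to a quantum processor can estimate a linear or quadratic function of an $N$-frequency signal to relative precision $1/z$ in time $\tilde O(\sqrt N z)$, the generalized Heisenberg limit. Known protocols for higher orders are polynomially slower. We determine how far the limit extends. First, we introduce *eigenphase spectroscopy*, which reaches it for every cubic observable and takes time $\tilde O(\sqrt N z+N^{2/3}z^{1/3})$ for every quartic one. We prove that this wall-clock time is optimal, so the limit fails from fourth order on. At order $L\ge3$, the protocol lowers the exponent of $N$ from $1-1/(2\lceil L/2\rceil)$ to $1-1/\lceil 2L/3\rceil$. We then introduce *stroboscopic spectroscopy* for observables named after sensing. At the price of waiting, it lowers the interrogation time from $N^{1-1/(2L)}z^{1/L}$ to $N^{1-1/L}z^{2/L}$, using one memory qubit and under constant-strength sensor noise. We prove this optimal at every order $L\ge2$ and find the full tradeoff with wall-clock time and noise.

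## I. Introduction

Many properties of an oscillating field are nonlinear in its Fourier amplitudes. Band powers are quadratic, the bispectrum is cubic, and correlations between powers are quartic. Kannan, Venkatesh and Cotler [1] collected such tasks into one learning problem, algorithmic quantum sensing (AQS). Their quantum computational spectroscopy (QCS) solves its linear and quadratic cases in time $\tilde O(\sqrt N z)$, and they showed that no protocol beats this generalized Heisenberg limit (GHL). Liu et al. [2] obtained the same scaling for linear tasks. Optimal protocols for nonlinear functions are also known for sensor networks [3], but only in the asymptotic regime where every parameter can first be localized.

For broadband signals, $z\ll\sqrt N$, the nonlinear problem has remained open. QCS takes time $N^{3/4}z^{1/2}$ for a cubic or quartic observable, and longer at higher orders, while the lower bound stays at $\sqrt N z$. If the observable is named only after sensing, this gap already appears at second order.

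We close the gap at orders three and four for observables known in advance, and at every order for observables named afterwards. In the first setting, we use the signal twice: once to prepare a state, and once to build a Hamiltonian for which that state is nearly an eigenvector. In the second, we measure the waveform accurately at a few random instants and coarsely everywhere else.

## II. Formulation of nonlinear AC sensing

We work in the model of [1]. The signal is $B(s)=A^Tf(s)$, where $f(s)\in\mathbb R^{2N}$ lists $\cos\omega_js$ and $\sin\omega_js$, and $\|A\|_2\le1$. The frequencies are separated from each other and from zero by a constant $\Delta_\omega$. We call $\omega_j=j\Delta_\omega$ the *grid*. One sensor qubit evolves under $\frac12B(s)Z$ and the noise $\frac\gamma4\sum_{P=X,Y,Z}(P\rho P-\rho)$. It may be coupled to a noiseless memory by arbitrary instantaneous gates.

**Definition 1 (AQS).** An order-$L$ observable is $F(A)=K[A^{\otimes L}]$, where $K$ is real and symmetric and $\|K\|_\infty=\sup_{\|x_i\|_2\le1}|K[x_1,\dots,x_L]|\le\kappa$. The task is to estimate $M$ observables, all within $\epsilon=\kappa/z$, with probability at least $19/20$.

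A *matched* protocol knows the observables in advance. A *reusable* protocol produces a classical record before they are named. The interrogation time $T_{\rm int}$ counts only sensing, and the wall-clock time $T_{\rm wall}$ also counts waiting. Both are worst-case budgets.

Throughout, $L$ is fixed, tildes hide logarithms of $N$ and $M$, and $z_0\le z\le\sqrt N/2$ for a large constant $z_0$. At larger $z$, QCS already reaches the GHL at every order.

| Task | QCS [1] | This work | Optimal in |
|---|---|---|---|
| Matched, $L=3$ | $N^{3/4}z^{1/2}$ | $\sqrt Nz$ | $T_{\rm wall}$ |
| Matched, $L=4$ | $N^{3/4}z^{1/2}$ | $\sqrt Nz+N^{2/3}z^{1/3}$ | $T_{\rm wall}$ |
| Matched, $L\ge5$ | $N(z^2/N)^{1/(2\lceil L/2\rceil)}$ | $N(z^2/N)^{1/\lceil2L/3\rceil}$ | open |
| Reusable, $L\ge2$ | $N(z^2/N)^{1/(2L)}$ | $N(z^2/N)^{1/L}$ | $T_{\rm int}$ |

*Table I. Interrogation times up to logarithms. Matched rows take one observable and $\gamma=0$, and our bounds there also hold in wall-clock time. The reusable row allows constant $\gamma$.*

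## III. Eigenphase spectroscopy

### A. Mechanism

QCS spends time about $\sqrt N t$ preparing the coherent state $\psi=|tA\rangle$ of $2N$ memory modes, and then measures it. Let $b$ be the vector of annihilation operators and put $\hat A=b/t$, so that $\hat A\psi=A\psi$.

The signal can be coupled to a different memory operator at each instant, and these operators need not commute. For a cubic observable we can therefore synthesize $H=K[\hat A^\dagger,\hat A,A]$, with the last slot supplied by the signal itself. Then
$$H\psi=K[\hat A^\dagger,A,A]\psi=F(A)\psi+O(1/t),$$
and phase estimation with $t\sim z$ reads out $F(A)$.

At fourth order we use
$$H=K[\hat A^\dagger,\hat A^\dagger,\hat A,A]+K[\hat A^\dagger,\hat A,\hat A,A]-K[\hat A^\dagger,\hat A^\dagger,\hat A,\hat A].$$
The second term is the one we want. Hermiticity forces us to include the first, which would destroy $\psi$ by creating pairs of quanta. The third cancels the first exactly on $\psi$, and it costs no sensing time because it does not involve the signal. The same cancellation works at every order.

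**Theorem 1.** *Let $L\ge3$ and $\gamma=0$, and let $1\le j\le(L-1)/2$ be an integer. For any frequencies, one specified order-$L$ observable can be estimated in*
$$T_{\rm wall}=\tilde O\!\left(N\,(z^2/N)^{1/(2j)}+N\,(z/N)^{1/(L-j)}\right).$$

Taking $j=\lfloor L/3\rfloor$ gives the first three rows of Table I. Treating the slices of a cubic tensor as operators is familiar from completely bounded forms [4]. Input-independent driving terms underlie adversary-bound algorithms [5], and our cancelling term is an explicit one.

### B. Optimality

**Theorem 2.** *Let $L\ge4$ and $z\le N^{1/4}$. For any frequencies, some order-$L$ observable requires $T_{\rm wall}=\tilde\Omega(N^{2/3}z^{1/3})$. This holds for matched protocols with arbitrary memory, control and adaptivity.*

Ref. [1] proves $T_{\rm wall}=\Omega(\sqrt Nz)$ for one linear observable on the grid, and this bound passes to all orders (Appendix E1). It exceeds $N^{2/3}z^{1/3}$ when $z>N^{1/4}$. Hence we have the following.

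**Corollary 1.** *On the grid and without noise, the optimal worst-case wall-clock time for one observable is $\tilde\Theta(\sqrt Nz)$ for $L=3$, and $\tilde\Theta(\sqrt Nz+N^{2/3}z^{1/3})$ for $L=4$. The GHL is attainable for all order-$L$ observables and all precisions exactly when $L\le3$.*

The hard signal hides a random trilinear function of three blocks of amplitudes in a fourth block. We analyze it by Gaussian interpolation, as Bansal and Sinha did for Forrelation [6]. The sharp exponent comes from a norm bound for operators resembling the Kikuchi matrices of tensor PCA [7].

## IV. Stroboscopic spectroscopy

### A. Mechanism

If the sensor visits the same point of the waveform repeatedly, a memory qubit can add the phases coherently. Liu et al. [2] gave a swap-based protocol for periodic signals. We sample the waveform at random and at several precisions, as in multilevel Monte Carlo [9].

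Fine precision is expensive, so it is applied to few points. Coarse precision can also be subsampled, because a signal of bounded energy has few large values. The resulting exponent $1-1/L$ is the one known for sampling bounded multilinear forms [8].

Write $\Lambda=N^{1-1/L}z^{2/L}$. The reusable protocol of [1] has $T_{\rm int}=\tilde O(\sqrt{N\Lambda}+\gamma\Lambda)$.

**Theorem 3.** *Let $L\ge2$ and $\gamma\le\sqrt N$. For any frequencies, a reusable protocol with one memory qubit solves AQS with $T_{\rm int}=\tilde O((1+\gamma)\Lambda)$. On the grid, with $2N+1$ memory qubits, every $W\ge\sqrt{N\Lambda}+\gamma\Lambda$ admits a reusable protocol with*
$$T_{\rm wall}=\tilde O(W),\qquad T_{\rm int}=\tilde O\big((1+\gamma+N/W)\,\Lambda\big).$$

For $L=2$, a single record taken at the GHL thus answers polynomially many quadratic queries, even under constant noise. Off the grid, the waiting time can be very long.

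### B. Optimality and noise

**Theorem 4.** *Let $L\ge2$. On the grid, every reusable protocol for $M\ge4$ observables, with arbitrary memory and adaptivity, satisfies*
$$T_{\rm int}=\tilde\Omega\big((1+\gamma+N/T_{\rm wall})\,\Lambda\big).$$

Theorems 3 and 4 determine all achievable pairs $(T_{\rm int},T_{\rm wall})$ up to logarithms. The bound of [1] is the point where the two times are equal.

## V. Outlook

We have not determined the matched complexity for $L\ge5$, where the exponent of $N$ lies between $2/3$ and $1-1/\lceil2L/3\rceil$. Theorem 2 concerns wall-clock time only, and waiting may reduce the interrogation time for quartic observables. Theorem 1 assumes a noiseless sensor, and we have not bounded its gate count. Whether part of its gain survives constant noise is open.

---

# Appendices

Appendix A fixes conventions and Appendix B collects three tools. Appendices C and D analyze the protocols. Appendix E proves the lower bounds, with one random-tensor lemma deferred to Appendix F.

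## Appendix A: Signal model and known primitives

We set $\kappa=1$ and take $N$ large. Constants $c,C$ depend only on $L$ and $\Delta_\omega$. Norms of arrays are Euclidean unless stated otherwise, and norms of operators are spectral.

**Frames.** For every interval $I$, the Montgomery–Vaughan inequality [10] gives $\|\int_Iff^T-\frac{|I|}2\mathbb 1\|\le\pi/\Delta_\omega$. Hence, for Hilbert-space vectors $\xi_\mu$ and $\xi(s)$,
$$\int_I\Big\|\sum_\mu f_\mu\xi_\mu\Big\|^2\le C(|I|+1)\sum_\mu\|\xi_\mu\|^2,\qquad\sum_\mu\Big\|\int_If_\mu\xi\Big\|^2\le C(|I|+1)\int_I\|\xi\|^2.\tag{A1}$$
A *window* is an interval of length $4\pi/\Delta_\omega$. On a window $I$, put $w(s)=(\int_Iff^T)^{-1}f(s)$. Then for every subinterval $J$,
$$\int_IBw=A,\qquad\|w(s)\|\le C\sqrt N,\qquad\Big\|\int_JBw\Big\|^2\le C\int_JB^2\le C'.\tag{A2}$$

**Transduction.** For any Hermitian memory operator $O$ and $\gamma=0$, the elementary transducer of [1, App. F] implements $\frac12B(s)\sin O$ during a short interval, with error quadratic in its length. Let $\operatorname{clip}$ truncate eigenvalues to $[-\frac12,\frac12]$. By concatenation, any piecewise continuous Hamiltonian $B(s)\operatorname{clip}X(s)$ is available to arbitrary accuracy and without waiting. For every $q\ge1$,
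$$\|(X-\operatorname{clip}X)\xi\|\le\|(2X)^q\xi\|.\tag{A3}$$

**Phase unwrapping** [11]. If $|x|\le1$, estimates of $e^{ihx}$ within $1/10$ for $h=1,2,4,\dots,H$ determine $x$ within $1/(8H)$.

## Appendix B: Algorithmic toolbox

**Lemma 1 (Normally ordered tensors).** *Let $S$ have order $u+u'$ on $\mathbb R^{2N}$, with $\|S\|_\infty\le1$. Let $\beta$ be a vector of annihilation operators, and let $\Pi_p$ project onto at most $p$ quanta. Then*
$$\|S[\beta^{\dagger u},\beta^{u'}]\,\Pi_p\|\le(p+u)^{(u+u')/2}(2N)^{[(u-1)_++(u'-1)_+]/2}.$$

*Proof.* View $S$ as a matrix with $u$ row indices and $u'$ column indices. Fixing all but one index on each nonempty side cuts it into $(2N)^{(u-1)_++(u'-1)_+}$ blocks of norm at most one. Its squared norm is at most the number of blocks. The operator is the composition of an annihilation map of norm at most $p^{u'/2}$, this matrix, and a creation map of norm at most $(p+u)^{u/2}$. ∎

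The signal presents its samples in a fixed order, so we must control time ordering. We use a Rademacher–Menshov bisection.

**Lemma 2 (Time ordering).** *Let $H(s)$ be Hermitian on a window $I$, let $\nu$ be a measure on $I$, and let $\lambda\le1/2$. Suppose every subinterval $J$ satisfies $\|\int_JH\|\le\lambda\,\nu(J)^{1/2}$ and $\int_J\|H\|\le(|J|\nu(J))^{1/2}$. Then*
$$\big\|\mathcal Te^{-i\int_IH}-e^{-i\int_IH}\big\|\le C\lambda^2\nu(I)\log(1/\lambda).$$

*Proof.* Let $R(J)$ be the left side for $J$. Halve $J$ into $J_1,J_2$, with integrals $S_1,S_2$. Then
$$R(J)\le R(J_1)+R(J_2)+\tfrac12\|[S_1,S_2]\|\le R(J_1)+R(J_2)+\tfrac12\lambda^2\nu(J).$$
Also $R(J)\le(\int_J\|H\|)^2\le|J|\nu(J)$. After $k$ halvings, $R(I)\le(\frac k2\lambda^2+2^{-k}|I|)\nu(I)$. Take $k=\lceil2\log_2(1/\lambda)\rceil$. ∎

**Lemma 3 (Slowly varying vectors).** *Let $h(s)=Df(s)$ for a matrix $D$. Let $\xi(s)=(\xi_l(s))_l$ be absolutely continuous on a window $I$ starting at $s_0$. Then*
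$$\int_I\Big\|\sum_lh_l(s)\xi_l(s)\Big\|ds\le C\|D\|\Big(\|\xi(s_0)\|+\int_I\|\dot\xi\|\Big).$$

*Proof.* For constant $\xi$, use Cauchy–Schwarz and (A1). In general, write $\xi(s)=\xi(s_0)+\int_{s_0}^s\dot\xi(s')ds'$ and apply the constant case to $\xi(s_0)$ and to each $\dot\xi(s')$. ∎

## Appendix C: Eigenphase spectroscopy

### 1. The Hamiltonian

For a large constant $C_1$, set
$$t=C_1\max\Big\{\big(zN^{(j-1)/2}\big)^{1/j},\ \big(zN^{(L-j-2)/2}\big)^{1/(L-j)}\Big\}.$$
The bound in Theorem 1 is $\tilde O(\sqrt Nt)$. Since $z\le\sqrt N$, we have $C_1z\le t\le C_1\sqrt N$. Multiplying the two defining inequalities gives $t^L\ge z^2N^{(L-3)/2}$.

With $\psi=|tA\rangle$ and $\hat A=b/t$, define for real $v$
$$H_1(v)=\sum_{u=j}^{L-1-j}K[\hat A^{\dagger u},\hat A^{L-1-u},v],\qquad H_0=-\sum_{u=j+1}^{L-1-j}K[\hat A^{\dagger u},\hat A^{L-u}].$$
Both are Hermitian, because the ranges of $u$ are invariant under $u\mapsto L-1-u$ and $u\mapsto L-u$ respectively. Since $\hat A\psi=A\psi$, all terms but one cancel:
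$$(H_0+H_1(A))\psi=K[\hat A^{\dagger j},A^{L-j}]\psi.\tag{C1}$$

The protocol compresses these operators to a large finite photon number. The proof only applies polynomials of bounded degree in $b,b^\dagger$ to coherent states of bounded amplitude. Such expressions converge uniformly as the cutoff grows, so we compute without it.

Put $\beta=b-tA$, so that $\psi$ is the vacuum of $\beta$. Let $\Pi_p$ project onto at most $p$ quanta of $\beta$, and write $F=F(A)$.

**Lemma 4.** *For $C_1$ large enough and $p\ge1$,*

1. $\|(H_0+H_1(A)-F)\psi\|\le1/(100z)$,
2. $\|H_1(v)\Pi_p\|\le Cp^{L/2}(t/z)\|v\|$,
3. $\|(H_0-F)^2\psi\|\le C\sqrt Nt/z^2$.

*Proof.* Substitute $\hat A=A+\beta/t$. Up to a factor $Cp^{L/2}$, Lemma 1 bounds a term containing $r\ge1$ ladder operators by $N^{(r-1)/2}t^{-r}$ if they are all of one type. If both types occur, the bound is $N^{(r-2)/2}t^{-r}$. Both sequences are geometric in $r$, so it suffices to check endpoints.

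For (1), the right side of (C1) is $F\psi$ plus creation terms with $1\le r\le j$. At both endpoints the bound is at most $1/(C_1z)$.

For (2), the constant term is at most $\|v\|$, and $1\le t/z$. Terms of one type have $r\le L-1-j$ and are bounded by $t/z$. Mixed terms have $2\le r\le L-1$ and are bounded by $\max\{1,t/z^2\}$.

For (3), the terms of $H_0$ obey the same bounds, except for mixed terms with $r=L$. These annihilate $\psi$ and are bounded by $\sqrt N/z^2$. So $\|(H_0-F)\psi\|\le Ct/z$ and $\|(H_0-F)\Pi_L\|\le C\sqrt N/z$. Since $(H_0-F)\psi$ has at most $L$ quanta, the claim follows. ∎

### 2. The algorithm

Let $\ell=\log N$ and $W=\lceil C_2\ell^{L+1}\sqrt Nt\rceil$, with $C_2$ large. Put $Y(v)=i\,v\cdot(b^\dagger-b)$.

> **Algorithm 1** (input $\tau\le z$; set $\delta=\tau/W$).
> 1. Start the memory in the vacuum. For $W$ windows, apply $B(s)\operatorname{clip}\big(\frac tWY(w(s))\big)$.
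> 2. Prepare a control qubit in $|+\rangle$. Conditioned on its state being $|1\rangle$, repeat $W$ times: apply $B(s)\operatorname{clip}\big(\delta H_1(w(s))\big)$ for one window, then apply the gate $e^{-i\delta H_0}$.
> 3. Measure the control qubit in the $X$ or $Y$ basis.

*Proof of Theorem 1.* We show that step 1 prepares $\psi$ and that step 2 multiplies it by $e^{-i\tau F}$.

The operators $Y(v)$ commute. Without clipping, (A2) shows that step 1 applies $e^{-iY(tA)}$ and prepares $\psi$. Throughout this evolution, $\frac tWY(w(s))$ is a centered Gaussian with standard deviation $O(\ell^{-L-1})$. By Duhamel's formula, clipping changes the final state by $O(N^{-10})$.

Now consider one window $I$ of step 2. Let $q=\lceil20\log_2N\rceil$ and $\Pi=\Pi_{2qL}$. Put $X(s)=\delta H_1(w(s))$ and $\bar X(s)=\Pi X(s)\Pi$. Lemma 4(2) gives
$$\|\delta H_1(v)\Pi\|\le\lambda\|v\|,\qquad\lambda:=C\ell^{L/2}t/W.$$
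By (A2) and the choice of $W$, both $\|\bar X\|$ and $\int_I|B|\,\|\bar X\|$ are at most $1/4$. Let $U$ and $\bar U$ be the evolutions generated by $B\operatorname{clip}X$ and $B\bar X$.

We first remove the clipping. At any time in $I$, the state $\bar U\psi$ is within $O(4^{-q})$ of its Dyson sum $\xi$ through order $q-1$. This sum has at most $(q-1)L$ quanta, so $X^r\xi=\bar X^r\xi$ for $r\le q$. By (A3), $\|(\operatorname{clip}X-\bar X)\xi\|=O(2^{-q})$. Duhamel's formula then gives $\|U\psi-\bar U\psi\|=O(N^{-20})$.

We next remove the time ordering. Because $H_1$ is linear, (A2) shows that $B\bar X$ satisfies Lemma 2 with $\nu(J)=\int_JB^2$ and parameter $C\lambda$. Its integral over $I$ is $\delta\Pi H_1(A)\Pi$. Hence
$$U\psi=(1-i\delta H_1(A))\psi+O(\lambda^2\ell).$$
By Lemma 4(3) and $\delta\le z/W$,
$$e^{i\delta(H_0-F)}\psi=(1+i\delta(H_0-F))\psi+O(\sqrt Nt/W^2).$$
Subtract these two equations and use Lemma 4(1):
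$$\|e^{-i\delta H_0}U\psi-e^{-i\delta F}\psi\|\le\frac{\delta}{100z}+\frac{C(\ell^{L+1}t^2+\sqrt Nt)}{W^2}.$$
Summing over $W$ windows and using $t\le C_1\sqrt N$, the total error is at most $1/100+C/C_2\le1/50$.

A logarithmic number of runs therefore estimates $e^{-i\tau F}$ within $1/10$ for each $\tau=1,2,4,\dots\le z$. Phase unwrapping returns $F$ within $1/z$. Each run lasts $2W=\tilde O(\sqrt Nt)$ windows. ∎

## Appendix D: Stroboscopic spectroscopy

### 1. Measuring one cell

Choose $n$ short intervals, called *cells*, of a common length $\tau\le\min\{1/n,1/\omega_N\}$. Let $\sqrt n\,x_i$ be the average of $B$ over cell $i$, and write $x=VA$. Averaging multiplies each amplitude by a known factor in $[\frac12,1]$. We can arrange $c\mathbb 1\preceq V^TV\preceq\mathbb 1$ as follows.

- On the grid, take $n=2N+1$ equally spaced cells in one period, with $\tau=\Theta(1/n)$. Each cell recurs once per period.
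- In general, center $n=\Theta(N\log N)$ cells at uniformly random points of a window and apply the matrix Chernoff bound [13]. By Dirichlet's simultaneous approximation theorem, each cell recurs infinitely often to any desired accuracy.

Then $\|x\|\le1$, and every observable is an order-$L$ form in $x$ of norm at most $C$. In this appendix we define $\Lambda$ with $n$ in place of $N$, so that $z^2\le\sqrt nz\le\Lambda\le n$.

**Lemma 5.** *For $n^{-1/2}\le\eta\le1$, one memory qubit yields an estimate $x_i+e$ in interrogation time $\tilde O(\theta(\eta))$, where $\theta(\eta)=\frac1{\eta\sqrt n}+\frac\gamma{\eta^2n}$. Up to total variation $N^{-10}$, the error has mean zero and $|e|\le\eta$.*

*Proof.* Swap the memory qubit into the sensor during $h/\tau$ recurrences of cell $i$. It acquires the phase $\phi=h\sqrt nx_i$ with contrast $e^{-\gamma h}$. Let $h$ be the largest number $2^k\tau$ not exceeding $\min\{1/(\eta\sqrt n),1/\gamma\}$.

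Take $R=\lceil C\log N/(h\eta\sqrt n)^2\rceil$ shots. Measure each along an independent, uniformly random equatorial angle $\vartheta$, with outcome $\sigma=\pm1$; random phases remove bias, as in [12]. Let $\zeta$ be the average of $\sigma e^{i\vartheta}$. The law of $\zeta e^{-i\phi}$ is invariant under complex conjugation, and its mean is $e^{-\gamma h}/2\ge1/(2e)$.

Thus $\arg(\zeta e^{-i\phi})$ is symmetric. By Hoeffding's inequality, its magnitude is at most $h\eta\sqrt n$ except with probability $N^{-11}$. Phase unwrapping at the smaller gains $2^k\tau$ selects the correct branch with the same confidence. The total time is $\tilde O(Rh)=\tilde O(\theta(\eta))$. ∎

### 2. The algorithm

Fix $\eta_*\in[n^{-1/2},\Lambda^{-1/2}]$ and put $\eta_r=\max\{2^{-r}/z,\eta_*\}$. Let $J$ be the first index with $\eta_J=\eta_*$. Define
$$m_r=\eta_r^{-2}\ \ (r\le J),\qquad m_{J+1}=n,\qquad v_r=\frac1{m_r}\Big(\frac{m_r}{z^2}\Big)^{1/L},\qquad p_r=\frac{\eta_r^2}{v_r}.$$
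Then $z^2\le m_r\le n$, $v_{J+1}=1/\Lambda$, and $1/n\le p_r\le1$.

For $0\le r\le J+1$, let $y^r_i$ be an independent output of Lemma 5 at precision $\eta_r$. For $r\le J$, replace it by zero if its magnitude is below $2\eta_r$. Only some of these values are actually measured.

> **Algorithm 2.**
> 1. For $1\le r\le J+1$ and each cell $i$, draw an independent bit $\chi^r_i$ with mean $p_r$.
> 2. Measure every $y^0_i$. Measure $y^r_i$ and $y^{r-1}_i$ whenever $\chi^r_i=1$.
> 3. Return the vector with entries $U_i=y_i^0+\sum_r\chi_i^r(y_i^r-y_i^{r-1})/p_r$.

*Proof of Theorem 3.* We may assume the ideal error law of Lemma 5, which changes the law of $U$ by $o(1)$ in total variation. The sum telescopes in expectation, so $\mathbb EU=\mathbb Ey^{J+1}=x$. The coordinates of $U$ are independent.

Always $|y^r_i-x_i|\le3\eta_r$, so $|y^r_i-y^{r-1}_i|\le9\eta_r$. For $r\le J$, this difference vanishes outside $S_r=\{i:|x_i|\ge\eta_r\}$, and $|S_r|\le m_r$. Let $S_{J+1}$ contain all cells. Since $\eta_*^2\le v_{J+1}$,
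$$\operatorname{Var}U_i\le82\sum_{r:\,i\in S_r}v_r.\tag{D1}$$

As in [1], contract the tensor of the observable against $L$ independent copies of $U$. This estimate is unbiased. Its variance is a sum over nonempty sets of $q\le L$ slots of
$$\sum_{i_1,\dots,i_q}T_{i_1\dots i_q}^2\prod_a\operatorname{Var}U_{i_a},$$
where $T$ is the tensor with $x$ in the other slots.

Every fiber of $T$ has norm at most $C$. Summing first along the side with the largest $m_{r_a}$, the squared entries of $T$ on $S_{r_1}\times\dots\times S_{r_q}$ total at most $C\prod_am_{r_a}/m$, where $m=\max_am_{r_a}$. By (D1), each choice of levels therefore contributes at most
$$\frac Cm\prod_am_{r_a}v_{r_a}\le\frac Cm\Big(\frac m{z^2}\Big)^{q/L}\le\frac C{z^2}.$$
The variance is thus $O(z^{-2}\log^LN)$. A median of means over $\tilde O(1)$ repetitions answers all $M$ queries.

It remains to count time. Level $r$ marks $\tilde O(np_r)$ cells except with probability $N^{-10}$; we abort otherwise. For $r\le J$, including $r=0$ where $p_0=1$,
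$$np_r\theta(\eta_r)=(z^2/m_r)^{1/L}\big(\sqrt{nm_r}+\gamma m_r\big)\le(1+\gamma)\Lambda,$$
because $L\ge2$ and $m_r\le n$. The last level costs $(\eta_*\sqrt n+\gamma)\Lambda$. Taking $\eta_*=n^{-1/2}$ and measuring sequentially proves the first claim.

On the grid, give each cell its own memory qubit. Each cell is available a fraction $\Theta(1/n)$ of the time, so $T_{\rm wall}=\tilde O(\sqrt n/\eta_*+\gamma/\eta_*^2)$. Choose $\eta_*\asymp\max\{n^{-1/2},\sqrt n/W,\sqrt{\gamma/W}\}$, which the hypothesis on $W$ permits. Then $T_{\rm wall}=\tilde O(W)$ and $\eta_*\sqrt n\le C(1+\gamma+n/W)$. ∎

## Appendix E: Lower bounds

We purify all measurements and randomness and pass to the interaction picture of the controls. A noiseless protocol then takes the form
$$\dot\psi(s)=-iB(s)Z(s)\psi(s),\tag{E1}$$
where $Z(s)$ is a Hermitian contraction independent of $A$. It vanishes on branches where the sensor is idle. Bounds for noiseless protocols also apply to noisy ones, since noise can be simulated.

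### 1. Wall-clock limit for quartic observables

Lower bounds pass to higher orders at a constant cost in $z$. Indeed, let $K$ avoid the last frequency, and let $e$ be a coordinate at that frequency. Pulses can halve the signal, and the control can add a known tone, producing the spectrum $(A+e)/2$. On it, the symmetrization of $K\otimes e^{\otimes r}$ takes the value $2^{-L-r}F(A)$. It therefore suffices to prove Theorem 2 for $L=4$.

Let $n=\lfloor N/2\rfloor$, and let $g=(g_1,\dots,g_4)$ be standard Gaussian, with blocks in $\mathbb R^n$. Write $\partial_{a,i}$ for the derivative in $g_{a,i}$, and $\partial^*_{a,i}=g_{a,i}-\partial_{a,i}$ for its adjoint. For a tensor $G$ and $\{a,b,c,e\}=\{1,2,3,4\}$, define
$$\mathcal A_l^{ce}=\sum_{i_a,i_b,i_e}G_{i_1i_2i_3i_4}\,\partial^*_{e,i_e}\partial_{a,i_a}\partial_{b,i_b},\qquad i_c=l.$$

**Lemma 6.** *There is $G\in(\mathbb R^n)^{\otimes4}$ with the following properties, for every ordering of its slots.*

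1. *$\|G\|_\infty\le C\sqrt n$. Its $n^2\times n^2$ flattenings have norm at most $Cn$, and its $n^3\times n$ flattenings have norm at most $Cn^{3/2}$.*
2. *For unit vectors, $|\langle G[\cdot,\cdot,x,y],G[\cdot,\cdot,x',y']\rangle-n^2\langle x,x'\rangle\langle y,y'\rangle|\le Cn^{3/2}$.*
3. *The matrix $\Sigma_{ll'}=n^{-3}\sum_{ijk}G_{ijkl}G_{ijkl'}$ satisfies $\|\Sigma-\mathbb 1\|_F\le Cn^{-1/2}$.*
4. *Every smooth Hilbert-valued $\xi(g)$ with polynomially bounded derivatives satisfies*
$$\mathbb E\sum_l\|\mathcal A_l^{ce}\xi\|^2\le Cn^2\log n\sum_{r\le2}\mathbb E\|\nabla^r\xi\|^2+Cn\sum_{r\le4}\mathbb E\|\nabla^r\xi\|^2.$$

*Proof of Theorem 2.* Put $\rho=1+\|g\|/\sqrt n$, whose moments are bounded. In this proof, $X\lesssim Y$ means $X\le C\rho^CY$ for every $g$.

**Hard instance.** Split $4n$ coordinates of $A$ into blocks $A_1,\dots,A_4$, and take the observable $F(A)=G[A_1,A_2,A_3,A_4]/(C\sqrt n)$. Its symmetric tensor has norm at most one. For $0\le\theta\le\pi/4$, let
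$$Q=n^{-3/2}G[g_1,g_2,g_3,\cdot],\qquad A_\theta=\frac1{4\sqrt n}\big(g_1,\,g_2,\,g_3,\,g_4\cos\theta+Q\sin\theta\big).$$

By Lemma 6(3), $\mathbb E\|Q\|^2=\operatorname{tr}\Sigma=n+O(1)$. By Lemma 6(1), the Jacobian of $Q$ has norm $\lesssim1$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\|Q\|^2=O(n)$. Also $\mathbb E\langle Q,g_4\rangle^2=O(n)$. Hence, with probability $0.99$,
$$\|A_\theta\|\le1,\qquad F(A_\theta)=c_1\sin\theta+O(n^{-1/2}).$$
An estimator with error $1/z$ thus distinguishes $\theta=0$ from some $\theta_*\le C/z$.

Let $R$ be the $\pm1$ observable giving this decision, $P$ its expectation in the final state, and $p(\theta)=\mathbb E_gP$. Then $|p(\theta_*)-p(0)|\ge1$. Pad the protocol to a whole number of windows, of total length $W=\sqrt nt$ with $t\ge1$. We may assume $t\le n^{1/4}$, since otherwise the theorem already holds. We will show
$$|p'(\theta)|\le Ct^3\sqrt{(\log n)/n}.\tag{E2}$$
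This gives $t^3\ge cz\sqrt{n/\log n}$, and so $W=\tilde\Omega(N^{2/3}z^{1/3})$.

**Expansion in words.** If $U$ is the evolution (E1), then $P=\langle R\psi_0|RU^\dagger R\,U|\psi_0\rangle$. Extend time to $[0,2W]$ by $f(s)=f(2W-s)$ and $Z(s)=-RZ(2W-s)R$, and let $V$ be the propagator of (E1) on this interval. Then $P=\langle\phi(s)|\psi(s)\rangle$ for every $s$, where
$$\psi(s)=V(s,0)\psi_0,\qquad\phi(s)=V(2W,s)^\dagger R\psi_0.$$
The inequalities (A1) hold on each half.

By Duhamel's formula, a derivative of $V$ is a sum over ordered partitions $(S_1,\dots,S_m)$ of the differentiations. Each term inserts $-i\,\partial_{S_k}B(s_k)Z(s_k)$ at times $s_1<\dots<s_m$ and integrates.

Lemma 6(1) shows that every derivative of positive order has the form $\partial_SB=D_Sf$ with $\|D_S\|\lesssim n^{-1/2}$. By (A1), each insertion multiplies the norm by $\lesssim W/\sqrt n=t$. So for $r\le4$ and every window $I$,
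$$\|\nabla^r\psi\|,\ \|\nabla^rP\|\lesssim t^r,\qquad\|\nabla^r\dot\psi(s)\|\lesssim t^r(1+|B(s)|),\qquad\int_IB^2\lesssim1.\tag{E3}$$

We have $\partial_\theta P=(Q-g_4\tan\theta)\cdot\nabla_4P$. Gaussian integration by parts gives
$$p'(\theta)=n^{-3/2}\sum_{ijkl}G_{ijkl}\,\mathbb E\,\partial_{1,i}\partial_{2,j}\partial_{3,k}\partial_{4,l}P-\tan\theta\;\mathbb E\,\Delta_4P.\tag{E4}$$
Call an ordered partition of $\{1,2,3,4\}$ a *word*, and write $[S_1|\cdots|S_m]$ for its contribution to the first term. A word vanishes unless $4$ is a singleton, since $B$ is linear in $g_4$ with constant coefficients. We treat words by length.

**Two-letter words.** We have $\partial_{1,i}\partial_{2,j}\partial_{3,k}B=n^{-3/2}\tan\theta\sum_{l'}G_{ijkl'}\partial_{4,l'}B$. Therefore
$$[123|4]+[4|123]=\tan\theta\sum_{ll'}\Sigma_{ll'}\,\mathbb E\,\partial_{4,l}\partial_{4,l'}P.$$
Together with the last term of (E4), this is at most $\|\Sigma-\mathbb 1\|_F\,\mathbb E\|\nabla^2P\|\le Ct^2/\sqrt n$ in magnitude.

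**Three-letter words.** By symmetry, let the letters be $12$, $3$ and $4$ in some order. The three insertions carry the coefficients $\tan\theta\,\partial_{4,l'}B$, $\partial_{3,k}B$ and $\partial_{4,l}B$. They are contracted with $n^{-3/2}T$, where
$$T_{kll'}=n^{-3/2}\langle G[\cdot,\cdot,e_k,e_l],G[\cdot,\cdot,g_3,e_{l'}]\rangle.$$
By Lemma 6(2), the slice $T_k$ has norm at most $\sqrt n|g_{3,k}|+C\|g_3\|$. Thus $\sum_k\|T_k\|^2\lesssim n^2$. Both the flattening that isolates $l$ and the one that isolates $l'$ have norm $\lesssim n$.

One end of the word carries $l$ or $l'$. Suppose it is the earliest; the other case is the mirror image. Fix the time $s$ of the middle insertion. Let $v(s)$ be the array of vectors $\psi(s)$ with the earliest insertion integrated over $[0,s]$. Let $u(s)$ be the corresponding array for $\phi(s)$ and the latest insertion.

Then $\|u\|,\|v\|\lesssim t$ and $\|\dot v\|\lesssim1+t|B(s)|$. Apply Lemma 3 to $\xi=Tv$, with $h$ the middle coefficient. Each window contributes $\lesssim n^{-3/2}\cdot t\cdot n^{-1/2}\cdot nt$. There are $O(\sqrt nt)$ windows, so the word is $O(t^3/\sqrt n)$.

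**Four-letter words.** Define
$$\mathcal M_{ce}=-in^{-3/2}\int_0^{2W}\mathbb E\sum_l\partial_{c,l}B(s)\,\langle\phi(s)|Z(s)\mathcal A_l^{ce}\psi(s)\rangle\,ds.$$
Move $\partial_e^*$ by parts. It falls either on $\phi$ or on $\partial_cB$, so
$$\mathcal M_{ce}=[a|b|c|e]+[b|a|c|e]+[ab|c|e]+[a|b|ce]+[b|a|ce]+[ab|ce].$$
The last word vanishes. Hence the four-letter words sum to $\sum_{c\ne e}\mathcal M_{ce}$, up to a bounded number of three-letter words.

Apply Lemma 3 for each $g$, with $\xi_l=\mathcal A^{ce}_l\psi$. Then use Cauchy–Schwarz in $g$. A window $I$ starting at $s_0$ contributes at most
$$Cn^{-2}\Big(\mathbb E\|\mathcal A^{ce}\psi(s_0)\|^2+\int_I\mathbb E\|\mathcal A^{ce}\dot\psi\|^2\Big)^{1/2}.$$
By Lemma 6(4) and (E3), the bracket is at most $C(n^2t^4\log n+nt^8)$. This is $O(n^2t^4\log n)$ because $t^4\le n$. Summing over $O(\sqrt nt)$ windows gives $|\mathcal M_{ce}|\le Ct^3\sqrt{(\log n)/n}$, which proves (E2). ∎

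### 2. Limits on reusable sensing

Let $A$ be uniform on the cube $[-1,1]^{2N}/\sqrt{2N}$, and let $D$ be the final classical record. We use two facts from the standard-precision lower bound in [1, App. G]. Their proofs do not depend on how $D$ was acquired.

- If $z_0\le z\le\sqrt N/2$ and $D$ answers every list of four order-$L$ observables with failure probability at most $1/20$, then $I(A;D)\ge c\Lambda$.
- $I(A;D)\le(C/N)\,\mathbb E\operatorname{tr}J_A$, where $J_A$ is the Fisher information matrix of $D$. This follows from the logarithmic Sobolev inequality on the cube.

*Proof of Theorem 4.* We bound $I(A;D)$ in three ways.

*Wall-clock time.* In (E1), $\partial_{A_\mu}\psi=-i\int f_\mu(s)V(T_{\rm wall},s)Z(s)\psi(s)\,ds$. Moreover, $\|Z(s)\psi(s)\|^2$ is at most the probability that the sensor is active at time $s$. By (A1),
$$\operatorname{tr}J_A\le4\sum_\mu\|\partial_{A_\mu}\psi\|^2\le C(T_{\rm wall}+1)T_{\rm int}.$$
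Hence $I(A;D)\le C(T_{\rm wall}+1)T_{\rm int}/N$.

*Interrogation time.* Consider first any prior with $|B(s)|\le b$ at all times. The Holevo information between $A$ and the device, including its classical record, can increase only during sensing. Condition on the record preceding a sensing interval. Each state $\rho_A$ then evolves unitarily, so only the entropy of the average state changes.

That entropy is the entanglement between the device and a purifying system holding $A$. The interaction has norm at most $b$ and acts on one qubit of the device. The small incremental entangling theorem [14] states that a Hamiltonian $H$ acting on a $d$-dimensional subsystem of one party generates entanglement at rate at most $C\|H\|\log d$, whatever ancillas are present. Summing over intervals gives $I(A;D)\le CbT_{\rm int}$.

*Noise.* As in [1], the $Z$ part of the noise is equivalent to replacing $B\,ds$ by $dY=B\,ds+\sqrt\gamma\,d\mathsf W$, with $\mathsf W$ a Brownian motion. The protocol can therefore be simulated from the classical process $Y$, observed while the sensor is active. By Girsanov's theorem, the relative entropy of this observation from its law at $A=0$ is at most $b^2T_{\rm int}/(2\gamma)$. This also bounds $I(A;D)$.

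Return to the cube prior. Each $B(s)$ is sub-Gaussian with constant variance. On the grid, $B$ is periodic and $O(N^{3/2})$-Lipschitz. A union bound gives $\sup_s|B(s)|\le C\sqrt{\log N}$ except with probability $N^{-10}$, and always $|B|\le\sqrt N$. Revealing which case occurs costs at most $\log2$. Therefore
$$c\Lambda\le I(A;D)\le\log2+CT_{\rm int}\min\Big\{\sqrt{\log N},\ \frac{\log N}\gamma,\ \frac{T_{\rm wall}+1}N\Big\}.$$
Since $\Lambda\ge\sqrt N$, the additive constant is negligible, and the first entry of the minimum forces $T_{\rm wall}\ge1$. The theorem follows. ∎

## Appendix F: Deferred proof of Lemma 6

Draw the entries of $G$ as independent standard Gaussians. We show that each property holds with probability at least $0.99$ when $C$ is large.

Property (1) consists of the standard net bounds for Gaussian tensors and matrices. In (2), the inner product for fixed vectors is a sum of $n^2$ independent subexponential variables. By Bernstein's inequality, it deviates from its mean by more than $Cn^{3/2}$ with probability at most $e^{-C'n}$, where $C'$ grows with $C$. The deviation is linear in each of the four vectors, so a union bound over $1/8$-nets proves (2). Property (3) follows from $\mathbb E\|\Sigma-\mathbb 1\|_F^2\le2/n$ and Markov's inequality.

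For (4), write $\mathcal A_l=\sum_\alpha G_{\alpha l}T_\alpha$ with $T_\alpha=\partial^*_{e,i_e}\partial_{a,i_a}\partial_{b,i_b}$, and let $\mathcal A$ be the column of the $\mathcal A_l$. Each $T_\alpha$ maps the span $\mathcal F_m$ of Hermite polynomials of degree $m$ into $\mathcal F_{m-1}$, and vanishes for $m<2$. On $\mathcal F_m$ we have $\mathbb E\|\nabla^r\xi\|^2=m(m-1)\cdots(m-r+1)\,\mathbb E\|\xi\|^2$. By orthogonality, it suffices to show
$$\|\mathcal A|_{\mathcal F_m}\|^2\le C(n^2m^2\log n+nm^4).\tag{F1}$$
This bound is unaffected by tensoring with a Hilbert space.

For $m>n$, factor $\mathcal A$ into two annihilations, an $n^2\times n^2$ flattening, and one creation. Property (1) gives $\|\mathcal A\|^2\le Cn^2m^3\le Cnm^4$.

Now let $2\le m\le n$. With $\hat N_a$ the number operator of block $a$,
$$\sum_\alpha T_\alpha^*T_\alpha=(n+\hat N_e)\hat N_a\hat N_b\preceq\sigma_1:=2nm^2\quad\text{on }\mathcal F_m,$$
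$$\sum_\alpha T_\alpha T_\alpha^*=\hat N_e(n+\hat N_a)(n+\hat N_b)\preceq\sigma_2:=4n^2m\quad\text{on }\mathcal F_{m-1}.$$
Put
$$X=\mathbb E_G\Big\|\sum_l\mathcal A_l^*\mathcal A_l\Big\|,\qquad Y=\mathbb E_G\Big\|\sum_l\mathcal A_l\mathcal A_l^*\Big\|,\qquad S=\sigma_2X+\sigma_1Y.$$
The means of the two sums have norms at most $n\sigma_1$ and $n\sigma_2$.

Let $\mathcal A'$ be an independent copy of $\mathcal A$. By Jensen's inequality and the rotation $(\mathcal A\pm\mathcal A')/\sqrt2$,
$$X\le n\sigma_1+2\,\mathbb E\Big\|\sum_{\alpha,l}G_{\alpha l}T_\alpha^*\mathcal A_l'\Big\|.$$
The matrix Khintchine inequality [13] bounds the expected norm of a Gaussian series $\sum_k\gamma_kM_k$ in dimension $d$ by
$$\sqrt{2\log(2d)}\;\max\Big\{\Big\|\sum_kM_k^*M_k\Big\|,\Big\|\sum_kM_kM_k^*\Big\|\Big\}^{1/2}.$$
Conditioned on $\mathcal A'$, these two variances are at most $\sigma_2\|\sum_l\mathcal A_l'^*\mathcal A_l'\|$ and $\sigma_1\|\sum_l\mathcal A_l'\mathcal A_l'^*\|$. Also $d\le(4n)^m$. The same argument applies to $Y$, giving
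$$X\le n\sigma_1+C\sqrt{Sm\log n},\qquad Y\le n\sigma_2+C\sqrt{Sm\log n}.$$
Since $\sigma_1\le\sigma_2$, we obtain $S\le2n\sigma_1\sigma_2+C\sigma_2\sqrt{Sm\log n}$. Therefore $S\le Cn^4m^3\log n$, and $X\le Cn^2m^2\log n$.

Finally, $\|\mathcal A|_{\mathcal F_m}\|$ is $\sqrt{\sigma_1}$-Lipschitz in $G$, by Cauchy–Schwarz. Gaussian concentration bounds it by $\sqrt X+\sqrt{n\sigma_1}$ except with probability $e^{-n/2}$. A union bound over $m\le n$ and the orderings of the slots proves (F1). ∎
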